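# Provable Noise Floor of Zeroth-order Bilevel Optimization: Tight Dependency on Evaluation Error and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study black-box bilevel optimization when the upper and lower function values carry arbitrary errors of size $\delta_f$ and $\delta_g$. The method VRZSBO achieves a query cost linear in the outer and inner dimensions $d_1,d_2$ by nesting two finite differences of exact values. We ask how inexact the values may be. For every budget $Q$ above a fixed polynomial, we determine the best attainable hypergradient norm up to constant factors. It is

$$a_1+a_2\min\{1,(\delta_g\sqrt{D_1D_2})^{1/3}\},\qquad a_i=\min\{1,(\delta_f\sqrt{D_i})^{1/2}+(\delta_g\sqrt{D_i})^{1/3}\},$$

where $D_i=\max\{1,d_i/\log Q\}$. We also show that the rates of VRZSBO can be kept under errors $\delta_f\asymp\epsilon^2/\sqrt{d_1+d_2}$ and $\delta_g\asymp\epsilon^3/\sqrt{d_1+d_2}$. When $d_1\ll d_2$, much larger errors are tolerable, but at a price. Once adaptive errors exceed either threshold by a logarithmic factor, every algorithm needs $\tilde\Omega(d_1d_2^{1-1/k})$ queries, for each fixed $k$ and small $\epsilon$. In this model, linear dimension dependency and optimal error tolerance are incompatible.

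## 1 Introduction

Bilevel optimization minimizes an upper-level function along the solutions of a lower-level problem:

$$\min_{x\in\mathbb R^{d_1}}\Phi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_2}}g(x,y).$$

We take $g$ strongly convex in $y$ and allow $\Phi$ to be nonconvex. Both $f$ and $g$ may be expectations or averages of $n$ samples. The hypergradient is

$$\nabla\Phi(x)=\nabla_xf-\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}\nabla_yf\quad\text{at }(x,y^*(x)).\tag{1}$$

Put $d=d_1+d_2$. The method of [VRZSBO] finds an $\epsilon$-stationary point from $\mathcal O(d\epsilon^{-3})$ function values. It replaces gradients by coordinate differences of radius $v$, and Hessian-vector products by differences of those differences with radius $h$. Its theorems allow both radii to be arbitrarily small, since each sampled value is exact.

A black box, however, often has rounding, discretization or truncation errors, and averaging does not remove them. This leads to our question.

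> How large may the errors in the two function values be, and can a method with linear dimension dependency tolerate that much?

### 1.1 KEY PROBLEM: ERROR AMPLIFICATION

Nested coordinate differences turn value errors into derivative errors of order $\sqrt d\,\delta_f/v$ and $\sqrt d\,\delta_g/(vh)$. With the radii $v\asymp\epsilon^2/\sqrt d$ and $h\asymp\epsilon$ of [VRZSBO], keeping these below $\epsilon$ requires $\delta_f\lesssim\epsilon^3/d$ and $\delta_g\lesssim\epsilon^4/d$.

Better estimators remove only part of this loss. The hypergradient can remain identifiable to accuracy $\epsilon$ even when the vector $[\nabla^2_{yy}g]^{-1}\nabla_yf$ and the Jacobian of $y^*$ are not.

### 1.2 RELATED WORK

Fully zeroth-order bilevel methods are given in (Aghasi and Ghadimi, 2024; Aghasi et al., 2025; Rando and Vaiter, 2026) and [VRZSBO]. They use unbiased samples. Cesaroni et al. (2026) treat a different model, with inexact lower-level solutions.

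The closest work on bounded errors concerns single-level problems (Singer and Vondrák, 2015; Risteski and Li, 2016; Pasechnyuk-Vilensky et al., 2023; Loginov et al., 2026; Berahas et al., 2026). We borrow from the first two papers the idea of hiding a direction by concentration of measure. We claim no novelty for the single-level term $(\delta_f\sqrt{d_1})^{1/2}$.

Our contributions are as follows.

- We keep both rates of VRZSBO under errors larger by a factor $\sqrt d/\epsilon$ than those above (Theorem 1).
- We determine the noise floor of bilevel optimization up to constants, jointly in $\delta_f,\delta_g,d_1,d_2$ and $Q$ (Theorems 2 and 3).
- We prove that just beyond the thresholds of Theorem 1, the cost jumps from the sum of the dimensions to nearly their product (Theorem 4).

Table 1: Error levels and query costs, with constants omitted. The error levels in the first row are computed in Section 1.1. The quantity $\mathcal E$ is defined in (2).

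| Result | Error level | Queries |
|---|---|---|
| VRZSBO | $\delta_f\le\epsilon^3/d$, $\delta_g\le\epsilon^4/d$ | $d\epsilon^{-3}$ |
| Theorem 1 | $\delta_f\le\epsilon^2/\sqrt d$, $\delta_g\le\epsilon^3/\sqrt d$ | $d\epsilon^{-3}$ |
| Theorem 4 ($d_1\le d_2$) | either level above, times $\sqrt{\log d}$ | $\tilde\Omega(d_1d_2^{1-1/k})$ |
| Theorem 2 | $\mathcal E\lesssim\epsilon$ | $Q$ suffice if $Q\ge\mathrm{poly}(d/\epsilon)$ |
| Theorem 3 | $\mathcal E\gtrsim\epsilon$ | $Q$ do not suffice |

## 2 PRELIMINARIES

**Notation.** We write $c=(x,y)$ and use Euclidean and operator norms. Fix $K\ge2$. Unless stated otherwise, $C$ and the constants in $\mathcal O(\cdot)$ depend only on $K$.

**Assumption 1** (Basic assumptions). *(1) $g(x,\cdot)$ is $1/K$-strongly convex. (2) $\nabla f$, $\nabla g$ and $\nabla^2g$ are $K$-Lipschitz. (3) $\|\nabla_yf\|\le K$. (4) $\Phi(0)-\inf\Phi\le K$ and $\|y^*(0)\|\le K$.*

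**Assumption 2** (Stochastic case). *The samples $f(\cdot;\xi),g(\cdot;\xi)$ satisfy (1)–(3). The sampled derivatives $\nabla f,\nabla_yg,\nabla^2_{xy}g,\nabla^2_{yy}g$ are unbiased with variance at most $K^2$.*

These are the assumptions of [VRZSBO], with the initial condition made quantitative. They hold throughout. A problem is *deterministic* if $n=1$.

**Definition 1** (Inexact oracle). *A query returns $f(c;\xi)$ up to error $\delta_f\in[0,1]$, or $g(c;\xi)$ up to error $\delta_g\in[0,1]$. A tilde denotes the returned value. Samples may be reused. Errors are **fixed** if they are measurable functions of $(c,\xi)$, and **adaptive** if they may also depend on earlier queries. An algorithm **succeeds** if, for every admissible problem and errors, its output satisfies $\|\nabla\Phi(\hat x)\|\le\epsilon$ with probability at least $2/3$.*

For a budget $Q\ge3$, let $D_i=\max\{1,d_i/\log Q\}$ and

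$$a_i=\min\{1,(\delta_f\sqrt{D_i})^{1/2}+(\delta_g\sqrt{D_i})^{1/3}\},\quad \tau=\min\{1,(\delta_g\sqrt{D_1D_2})^{1/3}\},\quad \mathcal E=a_1+\tau a_2.\tag{2}$$

We take $\epsilon\le1/2$ and write $\epsilon_0=\epsilon/C$ for a sufficiently large $C$.

## 3 THE PROPOSED ALGORITHMS

### 3.1 GENERAL FRAMEWORK

At a point $(x,y)$, define

$$H=\nabla^2_{yy}g,\quad z^*=H^{-1}\nabla_yf,\quad J^*=-H^{-1}\nabla^2_{yx}g,\quad \bar\nabla=\nabla_xf-\nabla^2_{xy}g\,z^*.$$

Both $z^*$ and $J^*$ have norm at most $K^2$. Reverse-mode methods such as VRZSBO approximate $z^*$, while forward-mode methods approximate $J^*$. To reach the floor we use both.

Let $E=\binom{0}{I}\in\mathbb R^{d\times d_2}$, and for $J\in\mathbb R^{d_2\times d_1}$ let $\bar J=\binom{I}{J}$.

**Lemma 1.** *For all $z$ and $J$,*

$$\bar J^\top\nabla f-\bar J^\top\nabla^2g\,Ez=\bar\nabla-(J-J^*)^\top H(z-z^*).\tag{3}$$

*Proof.* We have $\bar J^\top\nabla f=\bar\nabla+(J-J^*)^\top Hz^*$ and $\bar J^\top\nabla^2g\,E=(J-J^*)^\top H$. ∎

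This is the adjoint error correction of numerical analysis (Pierce and Giles, 2000). Its use here is that the left side of (3) involves only $d_1+1$ directions. The dimension $d_2$ then enters through a product of two errors.

### 3.2 ESTIMATE GRADIENT

**Definition 2** (Rotated coordinate estimator). *For $p:\mathbb R^m\to\mathbb R$ and a uniformly random orthonormal basis $(u_\ell)$, let*

$$\hat\nabla p(c)=\sum_{\ell=1}^m\frac{\tilde p(c+ru_\ell)-\tilde p(c-ru_\ell)}{2r}\,u_\ell.$$

**Lemma 2.** *If $p$ is $L$-smooth and has adaptive errors at most $\delta$, then $\mathbb E\|\hat\nabla p(c)-\nabla p(c)\|^2\le4L^2r^2+2m\delta^2/r^2$.*

The truncation term has no dimension factor. Random frames appear in (Feng and Wang, 2023), and the concentration argument follows Shamir (2017). The proof is in Appendix B.

### 3.3 ESTIMATE PROJECTED GRADIENTS AND HESSIANS

A larger budget lets us use rare directions that are unusually well aligned with a test vector. Let $\lambda\ge1$ and $D(m)=\max\{1,m/\lambda\}$. For a unit vector $q\in\mathbb R^m$ and $U$ uniform on the unit sphere, put

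$$W_q(U)=\alpha_m^{-1}\operatorname{sign}\langle q,U\rangle\,\mathbf 1\Big\{|\langle q,U\rangle|\ge\tfrac1{2\sqrt{D(m)}}\Big\},$$

where $\alpha_m$ is chosen so that $\mathbb E[W_q(U)\langle q,U\rangle]=1$.

**Definition 3** (Cap estimators). *Let $P\in\mathbb R^{d\times m}$, $P'\in\mathbb R^{d\times m'}$ and $p\in\{f,g\}$. Draw independent uniform unit vectors $U_j,U'_j$ for $j\le M$. With $s_j=rPU_j$ and $s'_j=rP'U'_j$, set*

$$T(q)=\frac1{Mr}\sum_jW_q(U_j)\,[\tilde p(c+s_j)-\tilde p(c)],$$

$$T(q,q')=\frac1{Mr^2}\sum_jW_q(U_j)W_{q'}(U_j')\,[\tilde g(c+s_j+s_j')-\tilde g(c+s_j)-\tilde g(c+s_j')+\tilde g(c)].$$

*Let $q,q'$ range over $1/4$-nets of the spheres, of sizes at most $9^m$ and $9^{m'}$. Then $\mathrm{Grad}(p,P)$ is a vector $X$ minimizing $\max|q^\top X-T(q)|$, and $\mathrm{Hess}(P,P')$ is a matrix $X$ minimizing $\max|q^\top Xq'-T(q,q')|$. For stochastic problems, all values in one call are averaged over the same fresh minibatch.*

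**Lemma 3.** *Suppose $\|P\|,\|P'\|=\mathcal O(1)$. For Grad, suppose $\|P^\top\nabla p(c)\|=\mathcal O(1)$. For Hess, suppose that $P$ or $P'$ maps into the $y$-coordinates. Write $D=D(m)$ and $D'=D(m')$. With suitable $r$, $M$ and minibatch size, each bound below holds with probability $1-\beta$ under adaptive errors, using $e^{4\lambda}\,\mathrm{poly}(d/(\epsilon_0\beta))$ queries:*

$$\begin{aligned}
\|\mathrm{Grad}(f,P)-P^\top\nabla f\|&=\mathcal O\big((\delta_f\sqrt D)^{1/2}+\epsilon_0\big),\\
\|\mathrm{Grad}(g,E)-\nabla_yg\|&=\mathcal O\big((\delta_g\sqrt{D(d_2)})^{2/3}+\epsilon_0\big),\\
\|\mathrm{Hess}(P,P')-P^\top\nabla^2g\,P'\|&=\mathcal O\big((\delta_g\sqrt{DD'})^{1/3}+\epsilon_0\big).
\end{aligned}$$

The proof is in Appendix B.

**Remark 1.** We count queries, and the fit over a net is not computationally efficient. The choice $W_q(U)=m\langle q,U\rangle$ makes $T$ linear in each test vector, so no fit is needed. The same proof then gives a polynomial-time estimator with $D(m)=m$.

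### 3.4 ALGORITHM DESIGN

Our first algorithm is VRZSBO with the estimator of Definition 2. For $w=(x,y,z)$, the exact search direction is

$$h(w)=(\nabla_xf-\nabla_{xy}^2g\,z,\ \ \nabla_yg,\ \ Hz-\nabla_yf).$$

Let $\omega$ consist of a sample $\xi$ and a random basis of $\mathbb R^d$. Put $g_z(c)=[g(c+\epsilon_0Ez;\xi)-g(c;\xi)]/\epsilon_0$. Applying Definition 2 to the sampled functions with $r=\epsilon_0$ gives

$$\hat h(w;\omega)=(\hat\nabla_xf-\hat\nabla_xg_z,\ \ \hat\nabla_yg,\ \ \hat\nabla_yg_z-\hat\nabla_yf).$$

A *refresh* averages $\hat h$ over $B=\lceil\epsilon_0^{-2}\rceil$ independent copies of $\omega$. For finite sums it instead uses all $B=n$ samples, with independent bases. Set $b=\lceil\sqrt B\rceil$. The recursion below is PAGE (Li et al., 2021).

---

**Algorithm 1** Rotated VRZSBO

Set $w_0=0$ and obtain $v_0=(v_{x,0},v_{y,0},v_{z,0})$ by a refresh. For $t<T=\lceil\epsilon_0^{-2}\rceil$:

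1. Set $x_{t+1}=x_t-\gamma\eta v_{x,t}$, $y_{t+1}=y_t-\eta v_{y,t}$ and $z_{t+1}=\mathrm{Proj}_{\|z\|\le K^2}(z_t-\eta v_{z,t})$.
2. With probability $1/b$, obtain $v_{t+1}$ by a refresh. Otherwise draw $\omega_1,\dots,\omega_b$ and set $v_{t+1}=v_t+\frac1b\sum_i[\hat h(w_{t+1};\omega_i)-\hat h(w_t;\omega_i)]$.

Output $x_t$ for a uniformly random $t<T$.

---

Our second algorithm implements (3). Let $L_\Phi=\mathcal O(1)$ bound the smoothness of $\Phi$, let $\theta$ be a small constant, and take $\lambda=\frac18\log Q$. Each inner loop has $\lceil C\log(1/\epsilon_0)\rceil$ steps.

---

**Algorithm 2** Forward–reverse corrected descent

Set $(x,y)=0$. Repeat at most $C\epsilon^{-2}$ times, evaluating all estimators at the current $(x,y)$:

1. Iterate $y\leftarrow y-\mathrm{Grad}(g,E)/K$.
2. Set $z=0$. If $a_2\le\theta$, iterate $z\leftarrow z-[\mathrm{Hess}(E,Ez)-\mathrm{Grad}(f,E)]/K$.
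3. Set $J=0$. If $\tau\le\theta$, iterate $J\leftarrow J-\mathrm{Hess}(E,\bar J)/K$.
4. Set $v=\mathrm{Grad}(f,\bar J)-\mathrm{Hess}(\bar J,Ez)$. Stop if $\|v\|\le\epsilon/2$. Otherwise set $x\leftarrow x-v/L_\Phi$.

Output $x$.

---

### 3.5 CONVERGENCE ANALYSIS

**Theorem 1** (Linear dimension dependency). *Suppose the errors are fixed, $\delta_f\le\epsilon^2/(C\sqrt d)$ and $\delta_g\le\epsilon^3/(C\sqrt d)$. For suitable constants $\eta,\gamma$, Algorithm 1 succeeds. Its expected number of queries is $\mathcal O(d\epsilon^{-3})$ in the expectation case and $\mathcal O(dn+d\sqrt n\,\epsilon^{-2})$ in the finite-sum case. For deterministic problems, this also holds under adaptive errors.*

**Theorem 2** (Reaching the floor). *If $\epsilon\ge C\mathcal E$ and $Q\ge(d/\epsilon)^C$, then Algorithm 2 succeeds within $Q$ queries. This holds for stochastic problems and adaptive errors.*

Both proofs are in Appendix C.

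## 4 DISCUSSION

### 4.1 OPTIMALITY OF THE ERROR DEPENDENCY

**Theorem 3** (The floor). *If $\epsilon<\mathcal E/C$, no randomized algorithm succeeds within $Q$ queries. This holds already for deterministic problems, fixed errors and strongly convex $\Phi$.*

The proof is in Appendix D.1. Theorems 2 and 3 have three consequences.

1. If $g$ is exact, the floor does not depend on $d_2$, although the errors in $f$ affect all $d$ variables.

2. For a common error $\delta_f=\delta_g$ and small $\epsilon$, the largest tolerable level is of order
$$\min\left\{\frac{\epsilon^3}{\sqrt{D_1}},\ \frac{\max\{\epsilon^3,\ \epsilon^{3/2}D_1^{-1/4}\}}{\sqrt{D_2}}\right\}.$$
The inner dimension therefore costs no precision until $D_2$ exceeds $\max\{D_1,\epsilon^{-3}\sqrt{D_1}\}$.

3. The two errors interact. Take $D_1=1$ and $D_2=\epsilon^{-3}$. Either $\delta_f=\epsilon^2$ or $\delta_g=\epsilon^3$ alone gives a floor of order $\epsilon$. Together they give $\epsilon^{3/4}$.

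### 4.2 THE PRICE IN DIMENSION DEPENDENCY

For $d_1\ll d_2$, Theorem 2 tolerates far more error than Theorem 1. The next result shows that a method of linear cost cannot close this gap.

**Theorem 4** (From sum to product). *For every integer $k\ge1$ there is a constant $C_k$ with the following property. Let $C_k\le d_1\le d_2$, $\epsilon\le1/C_k$ and $\delta_g>0$. Suppose that*

$$\text{(F)}\quad\delta_f\ge C_k\epsilon^2\sqrt{\frac{\log d_2}{d_2}}\qquad\text{or}\qquad\text{(G)}\quad\delta_g\ge C_k\epsilon^3\sqrt{\frac{\log d_2}{d_2}}.$$

*Then any randomized algorithm that succeeds on deterministic problems under adaptive errors needs a query budget of at least*

$$\frac{d_1d_2\,(d_1/d_2)^{1/k}}{C_k\log(d_2/\delta_g)}.\tag{4}$$

When $g$ is accurate, the dimension dependency in (4) is nearly attained.

**Proposition 1.** *For deterministic problems with adaptive errors $\delta_f\le\epsilon^2/(C\sqrt{d_1})$ and $\delta_g\le\epsilon^4/(Cd_1d_2)$, a budget of $\mathcal O(d_1d_2\epsilon^{-2}\log(d/\epsilon))$ queries suffices.*

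The proofs are in Appendices D.2 and C.3. To see the resulting picture, fix $k$ and a small $\epsilon$, take $\delta_g$ at the level of Proposition 1, and let $d_1\le d_2$ grow. Deterministic problems with adaptive errors then have three phases.

| Error in $f$ | Query complexity |
|---|---|
| $\delta_f\ll d_2^{-1/2}$ | $\mathcal O(d_1+d_2)$ |
| $\sqrt{\log d_2/d_2}\ll\delta_f\ll d_1^{-1/2}$ | between $\tilde\Omega(d_1d_2^{1-1/k})$ and $\tilde{\mathcal O}(d_1d_2)$ |
| $\delta_f\gg\sqrt{\log d_2/d_1}$ | superpolynomial |

## 5 CONCLUSION

We determined how inexact the function values in zeroth-order bilevel optimization may be, and located the error level at which linear dimension dependency ends. Two questions remain. Our constants are not optimized in the condition number. Also, Theorem 4 uses adaptive errors, and we do not know whether it holds for fixed ones.

## A USEFUL LEMMAS

**Lemma A.1** (Ghadimi and Wang, 2018, Lemma 2.2; [VRZSBO], Lemma E.2). *The maps $y^*$, $z^*$ and $\nabla\Phi$ are $\mathcal O(1)$-Lipschitz, and $\|\bar\nabla(x,y)-\nabla\Phi(x)\|=\mathcal O(\|y-y^*(x)\|)$.*

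**Lemma A.2** (Li et al., 2021). *For $0<\eta\le1/L_\Phi$ and any vector $v$,*

$$\Phi(x-\eta v)\le\Phi(x)-\tfrac\eta2\|\nabla\Phi(x)\|^2-\tfrac\eta2(1-\eta L_\Phi)\|v\|^2+\tfrac\eta2\|v-\nabla\Phi(x)\|^2.$$

We also use two standard facts about $U$ uniform on the unit sphere of $\mathbb R^m$.

- **Poincaré inequality.** For $m\ge2$, an $L$-Lipschitz function of $U$ has variance at most $L^2/(m-1)$.
- **Cap bound.** For a unit vector $q$, $\mathbb P(|\langle q,U\rangle|>t)\le2e^{-mt^2/2}$.

## B ESTIMATORS AND ERROR BOUNDS

**Proof of Lemma 2.** The function

$$R(u)=\frac{p(c+ru)-p(c-ru)}{2r}-\langle\nabla p(c),u\rangle$$

is odd and $Lr$-Lipschitz on the unit ball. Hence $\mathbb ER(U)^2\le2L^2r^2/m$, by the Poincaré inequality for $m\ge2$ and directly for $m=1$. The error of the estimator along $u_\ell$ is at most $|R(u_\ell)|+\delta/r$. Square and sum over $\ell$. ∎

**Lemma B.1.** *We have $|W_q|\le40e^\lambda\sqrt D$ and $\mathbb E|W_q|\le2\sqrt D$. Moreover, there is a random vector $Z_q$ in the unit ball, with $\mathbb EZ_q=0$, such that every $C^1$ function $R$ satisfies*

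$$\mathbb E[W_q(U)R(U)]=\mathbb E\langle q,\nabla R(Z_q)\rangle.\tag{5}$$

*Proof.* Put $t=1/(2\sqrt D)$ and $\rho=\mathbb P(|\langle q,U\rangle|\ge t)$. Then $\alpha_m\ge t\rho$, so $\mathbb E|W_q|\le1/t$.

For $m\ge2$, the density of $\langle q,U\rangle$ at $a$ is at least $\frac{\sqrt m}5(1-a^2)^{m/2}$. On $[t,3t/2]\subset[0,3/4]$, this is at least $\frac{\sqrt m}{5}e^{-ma^2}\ge\frac{\sqrt m}5e^{-\lambda}$. Since $D\le m$, we get $\rho\ge e^{-\lambda}/20$. For $m=1$ we have $\rho=1$. This proves the uniform bound.

Write $U=U^\perp+aq$ with $a=\langle q,U\rangle$. The reflection $a\mapsto-a$ preserves the law of $U$ and reverses the sign of $W_q$. Therefore

$$\mathbb E[W_qR]=\mathbb E\Big[aW_q\cdot\frac12\int_{-1}^1\langle q,\nabla R(U^\perp+saq)\rangle\,ds\Big].$$

The factor $aW_q$ is a probability density that is even in $U$. Draw $U$ from it, draw $s$ uniformly from $[-1,1]$, and set $Z_q=U^\perp+saq$. This vector is symmetric and lies in the unit ball. ∎

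**Proof of Lemma 3.** First consider deterministic functions and exact values. By (5),

$$\mathbb ET(q)=\mathbb E\langle Pq,\nabla p(c+rPZ_q)\rangle.$$

This differs from $q^\top P^\top\nabla p(c)$ by $\mathcal O(r)$ for $p=f$. For $p=g$ the difference is $\mathcal O(r^2)$, because $\mathbb EZ_q=0$ and $\nabla^2g$ is Lipschitz. Applying (5) in each variable gives

$$\mathbb ET(q,q')=\mathbb E\big[q^\top P^\top\nabla^2g(c+rPZ_q+rP'Z_{q'})P'q'\big]=q^\top P^\top\nabla^2g(c)P'q'+\mathcal O(r).$$

For $r\le d$, the averaged terms are bounded by $e^{2\lambda}\mathrm{poly}(d)$. Apply Hoeffding's inequality and a union bound over the nets. With $M=e^{4\lambda}\mathrm{poly}(d/(\epsilon_0\beta))$, the following hold simultaneously with probability $1-\beta/2$:

- every exact-value average is within $\epsilon_0$ of its mean;
- the empirical averages of $|W_q|$ and $|W_qW_{q'}|$ are at most $3\sqrt D$ and $5\sqrt{DD'}$.

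On this event, any admissible errors change $T(q)$ by at most $6\delta_p\sqrt D/r$, and $T(q,q')$ by at most $20\delta_g\sqrt{DD'}/r^2$. In the three cases, choose $r$ as the larger of $\epsilon_0$ and, respectively,

$$(\delta_f\sqrt D)^{1/2},\qquad(\delta_g\sqrt D)^{1/3},\qquad(\delta_g\sqrt{DD'})^{1/3}.$$

The true vector or matrix then fits $T$ on the nets with some error $e$ of the claimed order. The minimizer agrees with it on the nets to within $2e$, and hence in norm to within $4e$.

For stochastic problems, apply this argument to the minibatch mean, which has the same smoothness constants. By Chebyshev's inequality in the Frobenius norm, a batch of size $\mathcal O(d/(\beta\epsilon_0^2))$ puts its relevant derivatives at $c$ within $\epsilon_0$ of the true ones with probability $1-\beta/2$. ∎

## C CONVERGENCE ANALYSIS

### C.1 PROOF OF THEOREM 1

We may assume $\delta_f\le\epsilon_0^2/\sqrt d$ and $\delta_g\le\epsilon_0^3/\sqrt d$.

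**Estimator error.** For $\|z\|\le K^2$, the function $g_z$ is $\mathcal O(1)$-smooth and has value errors at most $2\delta_g/\epsilon_0$. Its gradient is $\nabla^2g(c;\xi)Ez+\mathcal O(\epsilon_0)$. Lemma 2 therefore gives

$$\mathbb E\big[\|\hat h(w;\omega)-h(w;\xi)\|^2\mid\xi\big]\le C\epsilon_0^2.\tag{6}$$

Let $\bar h(w)=\mathbb E\hat h(w;\omega)$, so that $\|\bar h-h\|\le C\epsilon_0$. A refresh has mean $\bar h$ and variance at most $C\min\{\epsilon_0^2,1/B\}$. The map $h(\cdot;\xi)$ is $\mathcal O(1)$-Lipschitz for $\|z\|\le K^2$. Thus $V_t=\mathbb E\|v_t-\bar h(w_t)\|^2$ satisfies $bV_0\le C$ and

$$V_{t+1}\le(1-1/b)V_t+\frac Cb\big(\mathbb E\|w_{t+1}-w_t\|^2+\epsilon_0^2\big).$$

For a random sequence $X$, write $[X]=(\sum_{t<T}\mathbb E\|X_t\|^2)^{1/2}$. Let $e_t=\|v_t-h(w_t)\|$ and $\Delta_t=\|w_{t+1}-w_t\|$. Summing the recursion yields

$$[e]\le C(1+[\Delta]+\epsilon_0\sqrt T).\tag{7}$$

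For $n=1$ every step is a refresh, so (7) follows directly from (6), even for adaptive errors.

**Inner iteration.** Put $Y_t=\|y_t-y^*(x_t)\|$ and $Z_t=\|z_t-z^*(x_t,y^*(x_t))\|$. Let $\eta\le1/K$. Strong convexity, nonexpansiveness of the projection and Lemma A.1 give

$$\begin{aligned}
Y_{t+1}&\le(1-\eta/K)Y_t+C\eta(e_t+\gamma\|v_{x,t}\|),\\
Z_{t+1}&\le(1-\eta/K)Z_t+C\eta(Y_t+e_t+\gamma\|v_{x,t}\|),\\
\Delta_t&\le C\eta(Y_t+Z_t+e_t+\gamma\|v_{x,t}\|).
\end{aligned}$$

Unrolling the first two lines and using Young's convolution inequality, we obtain

$$[Y]+[Z]\le C(\eta^{-1/2}+[e]+\gamma[v_x]).$$

Consequently $[\Delta]\le C(1+\eta[e]+\gamma[v_x])$. Fix $\eta$ small enough to absorb the term $\eta[e]$ in (7). Since $\|v_{x,t}-\nabla\Phi(x_t)\|\le e_t+C(Y_t+Z_t)$, it follows that

$$[v_x-\nabla\Phi]\le C(1+\epsilon_0\sqrt T+\gamma[v_x]).$$

**Outer iteration.** For $\gamma\eta L_\Phi\le1/2$, summing Lemma A.2 gives

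$$[\nabla\Phi]^2+\tfrac12[v_x]^2\le\frac{2K}{\gamma\eta}+C(1+\epsilon_0^2T+\gamma^2[v_x]^2).$$

Fix $\gamma$ so that $C\gamma^2\le1/2$. Then $\mathbb E\|\nabla\Phi(\hat x)\|^2\le C\epsilon_0^2\le\epsilon^2/3$, and Markov's inequality proves success. The expected cost is $\mathcal O(d(B+T\sqrt B))$. ∎

### C.2 PROOF OF THEOREM 2

We may assume $\mathcal E\le\epsilon_0<1$. Then $\delta_g\sqrt{D_2}<1$, since otherwise $\tau=a_2=1$. Hence

$$(\delta_g\sqrt{D_2})^{2/3}\le\tau a_2\le\epsilon_0.\tag{8}$$

Note also that $D(d_i)\le8D_i$ and $D(1)=1$.

There are $\mathcal O(\epsilon^{-2}\log(1/\epsilon))$ estimator calls. Choose $\beta$ so that their total failure probability is at most $1/3$, and suppose that none fails. We show inductively that each outer iteration starts with $\Phi(x)\le\Phi(0)$ and $\|y-y^*(x)\|=\mathcal O(1)$. These conditions imply $\|\nabla\Phi(x)\|^2\le2L_\Phi K$. By (1), they also bound $\nabla f$ and $\nabla_yg$, as Lemma 3 requires.

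**Inner iteration.** In each loop, the exact update contracts the distance to its target by a factor $1-K^{-2}$. For $J$ this holds in operator norm, because the update multiplies $J-J^*$ by $I-H/K$. If the estimator errors are at most $e$, the distance after $j$ steps is therefore at most

$$(1-K^{-2})^j\cdot(\text{initial distance})+Ke.$$

For small $\theta$ and $\epsilon_0$ we have $Ke\le1$. By induction on $j$, the iterates stay bounded and Lemma 3 applies at every step. Using (8), the three loops end with

$$\|y-y^*(x)\|\le C\epsilon_0,\qquad\|z-z^*\|\le C(a_2+\epsilon_0),\qquad\|J-J^*\|\le C(\tau+\epsilon_0).$$

If a loop is skipped, its bound still holds, because its target has norm at most $K^2$ and the corresponding $a_2$ or $\tau$ exceeds $\theta$.

**Outer iteration.** Step 4 uses maps with $d_1$ columns and one column. It thus estimates the left side of (3) with error $\mathcal O(a_1+\epsilon_0)$. By Lemmas 1 and A.1,

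$$\|v-\nabla\Phi(x)\|\le C(a_1+\tau a_2+\epsilon_0)\le\epsilon/8.$$

If $\|v\|\le\epsilon/2$, the output is $\epsilon$-stationary. Otherwise smoothness shows that the step decreases $\Phi$ by at least $\|v\|^2/(4L_\Phi)\ge\epsilon^2/(16L_\Phi)$. The step has length $\mathcal O(1)$, which completes the induction.

The algorithm therefore stops within $C\epsilon^{-2}$ iterations. Its cost is $e^{4\lambda}\mathrm{poly}(d/\epsilon)=\sqrt Q\,\mathrm{poly}(d/\epsilon)\le Q$. ∎

### C.3 PROOF OF PROPOSITION 1

Let $\rho=\epsilon_0^2/\sqrt{d_1}$, so that $\delta_f\le\rho$ and $\delta_g\le\rho^2/d_2$. Forward coordinate differences of radius $\rho/\sqrt{d_2}$ estimate $\nabla_yg$ with error at most $K\rho/2+2d_2\delta_g/\rho=\mathcal O(\rho)$. Gradient descent from $y=0$ thus finds $y^*(x)$ within $\mathcal O(\rho)$ using $\mathcal O(d_2\log((2+\|x\|)/\rho))$ queries. One query to $f$ then gives $\Phi(x)$ within $\mathcal O(\rho)$.

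Apply Lemma 2 to $\Phi$ with $r=\epsilon_0$. The resulting gradient estimate has mean squared error $\mathcal O(\epsilon_0^2)$. By Lemma A.2, a random iterate among $\lceil\epsilon_0^{-2}\rceil$ steps of size $1/L_\Phi$ succeeds.

The estimation error is also at most $C\sqrt{d_1}$ on every outcome. Lemma A.2 then bounds all optimality gaps by $\mathrm{poly}(d/\epsilon)$, and hence also all gradients and iterates. So each logarithm above is $\mathcal O(\log(d/\epsilon))$. ∎

## D LOWER BOUNDS

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. In any dimension, let $\pi_r(x)=\chi(\|x\|/r)\,x$. This map is the identity for $\|x\|\le r$ and satisfies $\|\pi_r\|\le2r$. For $j\le3$, its $j$-th derivative has norm at most an absolute constant times $r^{1-j}$.

All our instances have the form

$$f=\tfrac12\|x\|^2-\varphi(x,y),\qquad g=\tfrac12\|y\|^2-\psi(x,y).\tag{9}$$

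**Lemma D.1.** *Suppose the derivatives of $\varphi$ of orders 1 and 2, and those of $\psi$ of orders 1 to 3, have norm at most $1/10$. Then (9) satisfies Assumption 1 with $K=2$, and $\nabla^2\Phi\succeq I/2$. In particular, every $\epsilon$-stationary point is within $2\epsilon$ of the unique stationary point $x^*$.*

*Proof.* Parts (1)–(3) of the assumption are immediate. Differentiating $y^*=\nabla_y\psi(x,y^*)$ once and twice gives $\|\nabla y^*\|\le1/9$ and $\|\nabla^2y^*\|\le\frac19(10/9)^2<1/7$. The Hessian of $\varphi(x,y^*(x))$ thus has norm at most $\frac1{10}((10/9)^2+1/7)<1/2$. Finally, $\|y^*(0)\|\le1/10$ and $\|\nabla\Phi(0)\|\le1/9$, which gives part (4). ∎

To find $x^*$ below, we replace every $\pi_r$ by the identity and solve the resulting quadratic problem. In each case the solution $(x^*,y^*(x^*))$ lies strictly inside the region where the cutoffs are inactive, so it also solves the original problem.

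### D.1 PROOF OF THEOREM 3

Let $u\in\mathbb R^{d_1}$ and $u'\in e_1^\perp\subset\mathbb R^{d_2}$ be independent uniform unit vectors. Write $\ell_{u,r}(x)=\langle u,\pi_r(x)\rangle$. For a small absolute constant $\gamma$, let $\psi_0=\gamma\tau\,\ell_{u,\tau}(x)\ell_{u',\tau}(y)$. Consider the following four instances, with each $r$ truncated at $1$.

| $r$ | $\varphi$ | $\psi$ | $x^*$ |
|---|---|---|---|
| $(\delta_f\sqrt{D_1})^{1/2}$ | $\gamma r\ell_{u,r}(x)$ | $0$ | $\gamma r\,u$ |
| $(\delta_g\sqrt{D_1})^{1/3}$ | $\gamma y_1$ | $\gamma r\ell_{u,r}(x)\ell_{e_1,r}(y)$ | $\gamma^2r\,u$ |
| $(\delta_f\sqrt{D_2})^{1/2}$ | $\gamma r\ell_{u',r}(y)$ | $\psi_0$ | $\gamma^2r\tau\,u$ |
| $(\delta_g\sqrt{D_2})^{1/3}$ | $\gamma y_1$ | $\psi_0+\gamma r\ell_{e_1,r}(y)\ell_{u',r}(y)$ | $\frac{\gamma^3r\tau}{1-\gamma^2r^2}\,u$ |

For example, in the last row the lower-level equations are $\langle u',y\rangle=\gamma\tau\langle u,x\rangle+\gamma ry_1$ and $y_1=\gamma r\langle u',y\rangle$. Solving for $y_1$ gives the stated $x^*$.

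Omit any row in which a radius is zero. If $d_2=1$, omit the last two rows, since then $\tau a_2\le a_1$. Lemma D.1 applies to all remaining rows, and one of them has $\|x^*\|\ge\gamma^3\mathcal E/4$. Choose that row. For $\epsilon<\gamma^3\mathcal E/8$, any $\epsilon$-stationary output must satisfy $\langle\hat x,u\rangle>0$.

Let $f_0,g_0$ be obtained by deleting every term that contains $u$ or $u'$. Define fixed errors by returning $f_0$ wherever $|f-f_0|\le\delta_f$, and $f$ elsewhere. Do the same for $g$.

Run the algorithm on $(f_0,g_0)$. Its queries and output are independent of $(u,u')$. By the cap bound, with probability at least $1-4Q^{-8}>0.99$ every query satisfies

$$|\langle u,x\rangle|\le6\|x\|/\sqrt{D_1},\qquad|\langle u',y\rangle|\le6\|y\|/\sqrt{D_2}.$$

At such queries, $|\ell_{u,r}(x)|\le12r/\sqrt{D_1}$ and $|\ell_{u',r}(y)|\le12r/\sqrt{D_2}$ for every radius. In each row this gives $|f-f_0|\le12\gamma\delta_f$ and $|g-g_0|\le168\gamma\delta_g$. For $\gamma\le1/168$, the actual run therefore coincides with the run on $(f_0,g_0)$.

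An output independent of $u$ has $\langle\hat x,u\rangle>0$ with probability at most $1/2$. The average success probability is at most $0.51$, so some instance defeats the algorithm. ∎

### D.2 PROOF OF THEOREM 4

The proof passes a hidden vector through $k$ random matrices. The oracle conceals it by answering with a posterior mean, and discloses a direction only after the algorithm has learned much about one matrix along it. Our count of these disclosures resembles the density-restoring argument of Göös et al. (2017).

Constants in this proof depend only on $k$. Suppose the budget $N$ is smaller than (4). In particular, $N\le d_2^2$.

**Step 1: the instance.** Put $m=\lfloor(d_2-1)/k\rfloor$. Split $y$ into blocks $y_1,\dots,y_k\in\mathbb R^m$, a scalar $y_{k+1}$, and unused coordinates. Write $y_0=x$.

Draw $u_0\sim\mathcal N(0,I_{d_1}/d_1)$. Independently draw $A_1\in\mathbb R^{m\times d_1}$ and $A_2,\dots,A_k\in\mathbb R^{m\times m}$ with independent $\mathcal N(0,1/m)$ entries. Let $u_i=A_iu_{i-1}$ and $A=A_k\cdots A_1$. Define

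$$\psi_0=\gamma\sum_{i=1}^k\langle\pi_1(y_i),A_i\pi_1(y_{i-1})\rangle,\qquad \sigma(y)=\langle u_k,\pi_r(y_k)\rangle,$$

with $r\le1$ chosen below. In (9), take

- in case (F), $\varphi=\gamma r\sigma$ and $\psi=\psi_0$;
- in case (G), $\varphi=\gamma y_{k+1}$ and $\psi=\psi_0+\gamma r\,\pi_r(y_{k+1})\,\sigma$.

Let $\mathcal G$ be the event that all $\|A_i\|\le C$ and all $\|u_i\|^2\in[1/2,2]$. Gaussian concentration gives $\mathbb P(\mathcal G)\ge0.99$ for large $C_k$. On $\mathcal G$, Lemma D.1 applies if $\gamma$ is small.

Without the cutoffs, the lower-level equation is $y=\gamma(A_1x,0,\dots,0)+\gamma My$. Here $M$ has bounded norm and couples only adjacent blocks. In the Neumann series for $y$, the first term that reaches block $k$ is $\gamma^kAx$. Thus $y_k^*=\gamma^k(A+\mathcal O(\gamma))x$. In case (G) we also have $y_{k+1}^*=\gamma r\langle u_k,y_k^*\rangle$. It follows that

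$$x^*=\beta\,(A^\top u_k+\mathcal O(\gamma)),$$

where $\beta=\gamma^{k+1}r$ in case (F) and $\beta=\gamma^{k+2}r$ in case (G). Both $x^*$ and $y^*(x^*)$ have norm $\mathcal O(\gamma r)<r$, so the cutoffs are indeed inactive.

Since $\langle A^\top u_k,u_0\rangle=\|u_k\|^2\ge1/2$, we can fix $\gamma$ so that $\langle x^*,u_0\rangle\ge0.4\beta$. Choose $r=\Theta(\epsilon)$ so that $\beta=20\epsilon$. On $\mathcal G$, an $\epsilon$-stationary output then has $\langle\hat x,u_0\rangle\ge\beta/4$ and $\|\hat x\|\le C\beta$. Hence, for a constant $\kappa>0$,

$$\langle\hat x,u_0\rangle\ge\kappa\|\hat x\|>0.\tag{10}$$

**Step 2: an ideal oracle.** We describe an oracle that discloses extra information. The *history* consists of the algorithm's random seed and all disclosures. A bar denotes conditional expectation given the history.

The oracle maintains subspaces $S_0\subset\mathbb R^{d_1}$ and $S_1,\dots,S_k\subset\mathbb R^m$, initially zero. To *open* a unit vector $e\perp S_i$ at level $i$, it adds $e$ to $S_i$ and proceeds as follows.

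- If $i=0$, it discloses $\langle e,u_0\rangle$.
- If $i\ge1$, it discloses $A_i^\top e$. If this vector has a nonzero component orthogonal to $S_{i-1}$, it opens the normalized component at level $i-1$.

Put $s=(d_1/d_2)^{1/(2k)}\le1$. Before each query, as long as there are $i\ge1$ and a unit vector $e\perp S_i$ with $\|\bar A_i^\top e\|>s$, the oracle opens $e$ at level $i$. Call this a *trigger*. The process terminates because the subspaces grow. At every query we thus have

$$A_i^\top=\bar A_i^\top\text{ on }S_i,\qquad \bar A_i^\top S_i\subset S_{i-1},\qquad\|\bar A_i^\top e\|\le s\|e\|\ \text{ for }e\perp S_i.\tag{11}$$

At a query $(x,y)$, the oracle first computes $\bar\sigma(y)$. It then discloses the $k$ numbers

$$o_i=\langle\pi_1(y_i),A_i\pi_1(y_{i-1})\rangle+\nu\zeta_i,\qquad \nu=\delta_g/d_2,$$

where the $\zeta_i$ are fresh standard Gaussians. It answers by formula (9), with $\psi_0$ replaced by $\gamma\sum_io_i$ and $\sigma$ replaced by $\bar\sigma$. The answer is a function of the history.

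Every disclosure is a linear function of just one of $u_0,A_1,\dots,A_k$, possibly with independent Gaussian noise, and its coefficients are determined by the earlier history. By induction, these $k+1$ objects are conditionally independent Gaussians, with covariances dominated by their prior covariances. The only information about $u_0$ is its projection onto $S_0$.

**Step 3: the answers are admissible.** At a query, set $b_k=\pi_r(y_k)$ and $b_{i-1}=\bar A_i^\top b_i$. Let $\rho_i=\operatorname{dist}(b_i,S_i)$. By (11), $\rho_{i-1}\le s\rho_i$, so $\rho_i\le2rs^{k-i}$. Conditional independence gives $\bar\sigma=\langle b_0,\bar u_0\rangle$, and telescoping gives

$$\sigma-\bar\sigma=\sum_{i=1}^k\langle b_i,(A_i-\bar A_i)u_{i-1}\rangle+\langle b_0,u_0-\bar u_0\rangle.$$

The component of $b_i$ in $S_i$ contributes nothing. Given the history and $u_{i-1}$, the $i$-th summand is therefore a centered Gaussian with variance at most $\rho_i^2\|u_{i-1}\|^2/m$. Given the history, the last term is a centered Gaussian with variance at most

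$$\rho_0^2/d_1\le4r^2s^{2k}/d_1=4r^2/d_2.$$

There are at most $(k+1)d_2^2$ such terms over the whole run. With probability at least $0.99$, each is at most $3\sqrt{\log d_2}$ times the square root of its variance bound. If $\mathcal G$ also holds, then at all queries

$$|\sigma-\bar\sigma|\le Cr\sqrt{\log d_2/d_2}.$$

This error is multiplied by $\gamma r$ in case (F), and by at most $2\gamma r^2$ in case (G). Since $r=\Theta(\epsilon)$, the result is at most $\delta_f$ or $\delta_g/2$, respectively, for large $C_k$. With probability at least $0.99$, the added noise $\gamma\nu\sum_i\zeta_i$ is also at most $\delta_g/2$ in absolute value at all queries.

Thus the probability that $\mathcal G$ holds and some answer is inadmissible is at most $0.02$.

**Step 4: triggers are rare.** Let $\Psi_i$ be the Kullback–Leibler divergence of the conditional law of $A_i^\top|_{S_i^\perp}$ from the law with independent $\mathcal N(0,1/m)$ entries. The potential $\Psi=\sum_i\Psi_i$ is nonnegative and starts at zero.

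Disclosing $o_i$ raises $\Psi_i$ in expectation by the conditional mutual information between $o_i$ and $A_i$. The noiseless part of $o_i$ has conditional variance at most $16/m$. So the increase is at most

$$\tfrac12\log\big(1+16/(m\nu^2)\big)\le C\log(d_2/\delta_g).$$

By the chain rule, opening $e$ at a level $i\ge1$ lowers $\Psi_i$ in expectation by

$$\mathrm{KL}\big(\operatorname{law}(A_i^\top e\mid\text{history})\,\big\|\,\mathcal N(0,I/m)\big)\ge\tfrac m2\|\bar A_i^\top e\|^2.$$

This is always nonnegative, and it is at least $ms^2/2$ for a trigger. Neither operation affects the other $\Psi_j$. Each trigger adds at most one dimension to $S_0$. Summing the expected changes of $\Psi$ gives

$$\mathbb E\dim S_0\le\mathbb E[\#\text{triggers}]\le\frac{CN\log(d_2/\delta_g)}{d_2s^2}\le\frac{Cd_1}{C_k}.$$

**Step 5: conclusion.** Each newly disclosed coordinate of $u_0$ is conditionally $\mathcal N(0,1/d_1)$. Hence $\mathbb E\|\bar u_0\|^2=\mathbb E\dim S_0/d_1$ at the end of the run. Any unit vector $e$ determined by the history therefore satisfies

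$$\mathbb E\langle e,u_0\rangle^2\le\frac{\mathbb E\dim S_0+1}{d_1}\le\frac{C+1}{C_k}.$$

Take $e$ in the direction of $\hat x$. For large $C_k$, Markov's inequality shows that (10) has probability at most $0.1$ against the ideal oracle.

Now draw the instance conditioned on $\mathcal G$. The actual oracle simulates the ideal one, but returns the exact value whenever the ideal answer is inadmissible. The simulation needs only the instance, the queries and the variables $\zeta_i$. The success probability is at most $(0.1+0.02)/0.99<2/3$. Fixing the instance and the $\zeta_i$ gives an admissible problem with adaptive errors on which the algorithm fails. ∎
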